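# Most Balancing Server Allocation With Batch Arrivals: An Exact Condition for Stochastic Optimality and Counterexamples for Mean Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a slotted system in which $L$ parallel queues share $K$ servers over random ON/OFF links, and several servers may serve one queue. Al-Zubaidy, Lambadaris and Viniotis stated that Most Balancing (MB) policies are optimal in the stochastic ordering sense when links and arrivals are i.i.d. Bernoulli. We determine exactly which arrival laws have this property. For i.i.d. links with $0<p<1$ and $L\ge2$, all MB policies are stochastically optimal from all initial states if and only if the arrival vector has a Schur-concave law. For i.i.d. arrivals the condition is log-concavity, and when it fails there is an initial state from which no policy is stochastically optimal. Sufficiency extends to time-varying laws and to a class of dependent, heterogeneous links. We then show that symmetry alone does not give even mean-delay optimality. For every $L\ge4$ there is a stable system with i.i.d. links and i.i.d. batch arrivals in which no MB policy minimizes the long-run mean delay. For $L=3$ we give such a system with constant arrivals and exchangeable, dependent links.

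## 1. Introduction, Model Description and Prior Research

A base station with many channels must decide in every slot which user gets each channel. A natural rule is to keep the backlogs as even as the channel states permit. Exact optimality results for this rule mostly assume that a user receives at most one packet per slot, although data traffic comes in bursts. This article asks which bursts preserve optimality.

### 1.1 Model Description

There are $L\ge2$ queues with infinite buffers and $K\ge1$ servers. The vector $X(t)\in\mathbb Z_+^L$ holds the queue lengths at the start of slot $t$, and $X(1)$ is given. We set $G_{ij}(t)=1$ if queue $i$ is connected to server $j$ in slot $t$, and $G_{ij}(t)=0$ otherwise. Each server may remove one packet from a queue connected to it. The arrival vector $Z(t)$ is added after service. The matrices $G(t)$ and the vectors $Z(t)$, $t\ge1$, are mutually independent.

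A law is *exchangeable* if it is invariant under relabeling the queues. The links are *i.i.d.* if all $G_{ij}(t)$ are independent Bernoulli($p$) variables. A nonnegative sequence $w$ is *log-concave* if its support is an interval and $w(k)^2\ge w(k-1)w(k+1)$. We write $e_i$ for the $i$th unit vector.

**Definition.** A law $\mu$ on $\mathbb Z_+^L$ is *Schur-concave* if it is exchangeable and $\mu(z-e_i+e_j)\ge\mu(z)$ whenever $z_i>z_j$.

Equivalently, given $Z_i+Z_j=r$ and the other coordinates, $Z_i$ is symmetric and unimodal about $r/2$. A product law $\nu^{\otimes L}$ is Schur-concave exactly when $\nu$ is log-concave, as the binomial, Poisson and geometric laws are. Other examples are exchangeable laws on $\{0,1\}^L$, symmetric multinomial laws, and mixtures of Schur-concave laws.

**Definition.** A link law is *regular* if it is a mixture of laws of the form
$$P(G=g)\ \propto\ \prod_{j=1}^K v_j\Big(\sum_i g_{ij}\Big)\prod_{i=1}^L w\Big(\sum_j g_{ij}\Big),\tag{1}$$
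where the $v_j$ are arbitrary nonnegative functions and $w$ is log-concave.

With $w\equiv1$ we obtain all laws with independent exchangeable columns. These include i.i.d. links, and independent links with a different probability for each server. Other choices connect each queue to a uniformly random set of $r$ servers, or produce a uniformly random biregular graph.

### 1.2 Previous Work and Our Contributions

Tassiulas and Ephremides [2] proved that serving the longest connected queue is stochastically optimal for one server and symmetric Bernoulli inputs. Ganti, Modiano and Tsitsiklis [3] treated a bank of servers. Halabian, Lambadaris, Viniotis and Lung [5] treated separately connected servers with at most one server per queue. Both papers also give sufficient conditions under which their input assumptions can be relaxed.

Two works are closest to ours. Kittipiyakul and Javidi [4] considered the present model with statistically symmetric queues. They showed that one allocation can both maximize throughput and balance the load, and proved that it minimizes expected cost when $L=2$. The case of more queues with integer allocations was left open. Al-Zubaidy, Lambadaris and Viniotis [1] introduced MB policies, which include the policy of [4]. Their main theorem asserts stochastic optimality for all $L$ and $K$, with i.i.d. links and Bernoulli arrivals. They examined batch arrivals only by simulation.

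Our contributions are as follows.

1. We prove that MB policies are stochastically optimal for Schur-concave arrivals and regular links (Theorem 1). This contains the main theorem of [1], and the proof does not rely on it (see Remark 1).
2. For i.i.d. links with $0<p<1$, we prove that Schur-concavity is also necessary (Theorem 2). The arrival assumption therefore cannot be weakened further.
3. We answer the question left open in [4] negatively for every $L\ge3$, even for long-run mean delay (Theorems 3 and 4). For $L\ge4$ the counterexample is the model of [1] with the Bernoulli arrival law replaced by a three-point law.

Sections 2 and 3 define the policies. Section 4 shows that a balancing interchange remains advantageous after arrivals and service. Section 5 treats stochastic optimality, and Section 6 treats mean delay. Sections 7 and 8 contain closing remarks. The longer proofs are in the Appendix.

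## 2. Scheduling Policies

We write $x(S)=\sum_{i\in S}x_i$ and $|x|=\sum_i x_i$. The entries of $x$ in decreasing order are $x_{[1]},\dots,x_{[L]}$. The set of servers connected under $g$ to some queue of $S$ is $\Gamma_g(S)$.

### 2.1 Feasible Controls and Policies

A withdrawal vector $y\le x$ is *feasible* in state $(x,g)$ if some allocation of servers to connected queues gives $y_i$ servers to queue $i$. We call $u=x-y$ a *feasible residual*. A policy selects a feasible $Y(t)$ from the past and $G(t)$, possibly with independent randomization. Then
$$X(t+1)=X(t)-Y(t)+Z(t).$$

### 2.2 Preferred Order and Cost Functions

A *balancing interchange* replaces $x$ by $x-e_i+e_j$, where $x_i>x_j$. Following [1], we write $x\prec x'$ if $x$ is obtained from $x'$ by packet removals, permutations and balancing interchanges. This is weak majorization [7]. Thus $x\prec x'$ holds if and only if $\sum_{i\le k}x_{[i]}\le\sum_{i\le k}x'_{[i]}$ for all $k$. It also holds if and only if
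$$H_k(x)\le H_k(x')\ \text{ for all integers }k\ge0,\qquad\text{where }H_k(x)=\sum_i(x_i-k)^+ .$$

Let $\mathcal F$ be the class of functions that are nondecreasing for $\prec$. A policy $\sigma$ *dominates* $\pi$ if
$$f(X^\sigma(t))\le_{st}f(X^\pi(t))\qquad\text{for all }t\text{ and all }f\in\mathcal F.$$
We also use the long-run mean occupancy
$$EQ(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T E|X^\pi(t)|.$$
For the stable policies we compare, it is proportional to mean delay by Little's law.

## 3. The Class of MB Policies

An MB policy minimizes the *imbalance index* $\kappa$ in every slot. In [1], $\kappa$ is the sum of the pairwise distances among the residual lengths and a dummy entry, equal to minus the number of idle servers. Collecting terms gives
$$\kappa=2\sum_{k=1}^L\big(u_{[1]}+\dots+u_{[k]}\big)+L(K-|x|).\tag{2}$$
We call a minimizer an *MB residual*. Define
$$h_k(x,g)=\max_{S\subseteq\{1,\dots,L\}}\big\{x(S)-k|S|-|\Gamma_g(S)|\big\}.\tag{3}$$

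**Lemma 1.** *A feasible residual $u$ is an MB residual if and only if it minimizes $\sum_i u_i^2$. In that case $H_k(u)=h_k(x,g)$ for all $k\ge0$, and $u\prec u'$ for every feasible residual $u'$.*

The existence of a best residual and the alternating-path argument behind it are known [4, 8]. Appendix A proves the form we need.

All MB residuals in a given state are therefore permutations of each other, and $\Phi(x,g)$ denotes any one of them. When links and arrivals are exchangeable, the sorted queue length process is a Markov chain whose law is the same under all MB policies.

## 4. Balancing Interchanges

We show that the arrival step and the service step both preserve $\mathcal F$. It suffices to consider $f=1-\mathbf 1_D$, where $D$ is a *lower set*, meaning that $x\prec x'\in D$ implies $x\in D$. The first lemma is the lattice form of a theorem of Marshall and Olkin [6].

**Lemma 2.** *If $Z$ has a Schur-concave law and $f\in\mathcal F$ is bounded, then $x\mapsto Ef(x+Z)$ belongs to $\mathcal F$.*

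*Proof.* Removals and permutations are immediate. For an interchange from $i$ to $j$, condition on $Z_i+Z_j=r$ and on the other arrivals. The event $x+Z\in D$ says that $Z_i$ lies in an interval, possibly empty, centered at $(r-x_i+x_j)/2$. The interchange shifts this interval up by one, which does not move its center away from $r/2$. Since $Z_i$ is symmetric and unimodal about $r/2$, the probability does not decrease. ∎

**Lemma 3.** *If $G$ has a regular law and $f\in\mathcal F$ is bounded, then $x\mapsto Ef(\Phi(x,G))$ belongs to $\mathcal F$.*

The proof is in Appendix B.

**Remark 1.** The corresponding step in [1] is case (3.c) in the proof of its Lemma 5. It exchanges two links of a server that is chosen after the links are observed, and this need not preserve the law of $G$. Take one server and a policy that serves whichever of the two queues is connected. The link patterns $(1,0)$ and $(0,1)$ are then both mapped to $(0,1)$. Lemma 3 supplies this step by a different argument.

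## 5. Optimality of MB Policies

### 5.1 The Sufficient Condition

**Theorem 1.** *Suppose that each $G(t)$ has a regular law and each $Z(t)$ has a Schur-concave law. These laws may depend on $t$. For any MB policy and any policy $\pi$ with the same initial state, the two queue length processes can be coupled so that, almost surely,*
$$X^{MB}(t)\prec X^\pi(t)\qquad\text{for all }t.$$
*In particular, every MB policy dominates every policy.*

*Proof.* For bounded $f\in\mathcal F$ let $P_tf(x)=Ef(\Phi(x,G(t))+Z(t))$. By Lemmas 2 and 3, $P_tf\in\mathcal F$. Fix queue length histories of the two systems up to time $t$, ending in states $x\prec x'$. Then
$$E[f(X^{MB}(t+1))\mid\text{history}]=P_tf(x)\le P_tf(x')\le E[f(X^\pi(t+1))\mid\text{history}].$$
The last inequality follows from Lemmas 1 and 2.

Strassen's theorem [9] states that two laws on a countable preordered set admit an ordered coupling if their integrals are ordered for all bounded nondecreasing functions. We apply it to the two conditional laws and proceed inductively in $t$, as in [10]. ∎

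**Remark 2.** Suppose the assumptions hold conditionally on an exogenous environment process. Applying Theorem 1 conditionally shows that MB policies still dominate, even policies that observe the environment. This covers Poisson arrivals with a common Markov-modulated rate.

### 5.2 The Main Result

**Theorem 2.** *Let $L\ge2$ and $K\ge1$. Let the links be i.i.d. with $0<p<1$, and let the $Z(t)$ have a common law $\mu$. The following are equivalent.*

*(a) $\mu$ is Schur-concave.*

*(b) From every initial state, every MB policy dominates every policy.*

*If $\mu$ is exchangeable, they are also equivalent to:*

*(c) From every initial state, some policy dominates every policy.*

*In particular, for $\mu=\nu^{\otimes L}$ each statement holds if and only if $\nu$ is log-concave.*

*Proof.* Theorem 1 gives (a) ⇒ (b), and (b) ⇒ (c) is clear.

*(b) ⇒ (a).* We use dominance only at $t=2$. Fix queues $i\ne j$, an integer $r\ge0$, and values $\zeta=(\zeta_l)_{l\ne i,j}$. Put $s=r+|\zeta|$ and
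$$q(k)=\mu\{z:\ z_i=k,\ z_j=r-k,\ z_l=\zeta_l\text{ for }l\ne i,j\}.$$
We must show that $q$ is symmetric and unimodal about $r/2$.

Let $d\in\{1,2\}$. Start from $x_i=d$ and $x_j=1$, and let the other lengths be distinct positive multiples of $s+3$. With positive probability, the only links in slot 1 join server 1 to queues $i$ and $j$. Some MB policy then serves $i$. Compare it with the policy whose first action differs only by serving $j$ on this event. We obtain
$$Ef(x-e_i+Z)\le Ef(x-e_j+Z)\qquad\text{for all bounded }f\in\mathcal F.\tag{4}$$

Let $\xi_1>\dots>\xi_{L-2}$ be the numbers $x_l+\zeta_l$, $l\ne i,j$, and fix an integer $k\ge r/2$. Let $f(v)$ be the indicator that
$$(|v|,v_{[1]},\dots,v_{[L-1]})\ \ge\ (|x|-1+s,\ \xi_1,\dots,\xi_{L-2},\ k+d)$$
in lexicographic order. The partial-sum description of $\prec$ shows that $f\in\mathcal F$.

When $|Z|=s$, the queues $l\ne i,j$ remain the longest and keep their order. Hence the two integrands in (4) agree unless $|Z|=s$ and $Z_l=\zeta_l$ for all $l\neq i,j$. On that event, the left integrand is
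$$\mathbf 1\{Z_i\ge k+1\}+\mathbf 1\{Z_i\le r-k-d+1\},$$
and the right integrand is
$$\mathbf 1\{Z_i\ge k\}+\mathbf 1\{Z_i\le r-k-d\}.$$
So (4) gives $q(r-k-d+1)\le q(k)$.

With $d=1$ this reads $q(r-k)\le q(k)$, and exchanging the roles of $i$ and $j$ gives equality. With $d=2$ it reads $q(k+1)=q(r-k-1)\le q(k)$. This proves (a).

*(c) ⇒ (a) for exchangeable $\mu$.* Let $\sigma$ dominate every policy. Let $U$ and $U^*$ be the first residuals under $\sigma$ and under an MB policy, with the same links. We have $|U|\ge|U^*|$ and $|U|+|Z|\le_{st}|U^*|+|Z|$, so $|U|=|U^*|$ almost surely.

The function $f_s(v)=\|v\|_2^2\,\mathbf 1\{|v|=s\}+s^2\,\mathbf 1\{|v|>s\}$ belongs to $\mathcal F$. Exchangeability gives $E[Z_i\mid |Z|]=|Z|/L$. Therefore
$$0\ge Ef_s(U+Z)-Ef_s(U^*+Z)=E\big[(\|U\|_2^2-\|U^*\|_2^2)\,\mathbf 1\{|U|+|Z|=s\}\big].$$
Summing over $s$ and using Lemma 1, we find that $U$ is almost surely an MB residual. Every MB policy thus has the same sorted law as $\sigma$ at $t=2$. This is all that the proof of (b) ⇒ (a) required. ∎

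**Remark 3.** The simulations in [1] use batches uniform on $\{1,\dots,b\}$ with $b\ge2$. If such a batch arrives with probability $\rho>0$, the resulting law is log-concave exactly when $\rho\ge b/(b+1)$. For smaller $\rho$, there is an initial state from which no policy is stochastically optimal.

## 6. Mean Delay Under General Symmetric Inputs

Theorem 2 leaves open the possibility that MB policies minimize mean delay in every symmetric system. They do not.

**Theorem 3.** *For every $L\ge4$ there are $K$, $p\in(0,1)$ and a law $\nu$ on three points with the following property. With i.i.d. Bernoulli($p$) links and i.i.d. arrivals of law $\nu$, some policy $\pi$ satisfies $EQ(\pi)<EQ(\sigma)<\infty$ for every MB policy $\sigma$.*

**Theorem 4.** *For $L=3$ the same conclusion holds in a system where all queues receive the same constant number of packets in each slot, and the matrices $G(t)$ have a common exchangeable law.*

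The cause is rounding. Start two queues at $(a+1,a+1)$ or at $(a+2,a)$, with $a$ even. Level each of them against a partner of even length, and then add one length from each leveled pair. From the uneven start this sum is deterministic. From the balanced start it has the same mean but positive variance, because both levelings had to round. A convex cost of the sum therefore favors the uneven start. We construct systems in which this effect outweighs all others.

### 6.1 A Criterion for Improving an MB Policy

Throughout this section the input laws are exchangeable and constant in time, and arrivals are bounded. We index the process by residuals. *Step* $t$ adds arrivals $Z_t$ to $U_{t-1}$, and then serves with links $G_t$ to produce $U_t$.

Let $c(g)=\min_i|\Gamma_g(\{i\})|$, and assume that $E|Z|<Ec(G)$. By (3) with $k=0$, an MB policy satisfies $|U_t|\le W_t$, where
$$W_t=(W_{t-1}+|Z_t|-c(G_t))^+,\qquad W_0\ge|U_0|.\tag{5}$$
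The time for $W$ to reach zero has exponential tails. For $|u|=|u'|$, the series
$$\Delta(u,u')=\sum_{t\ge1}\big(E_u|U_t|-E_{u'}|U_t|\big)$$
therefore converges absolutely. The subscript denotes $U_0$, and the expectations are under any MB policy.

**Lemma 4.** *Suppose that a finite input sequence of positive probability takes the empty system through nonzero, uniquely determined MB residuals to $u$. Suppose that in its last step another residual $u'$ is feasible, with $|u'|=|u|$ and $\Delta(u,u')>0$. Then some policy has smaller $EQ$ than every MB policy, and these values are finite.*

*Proof.* The zeros of $W$ divide time into i.i.d. cycles that depend only on the inputs. Fix an MB policy with a stationary tie-breaking rule. Let $\pi$ follow it, except that $\pi$ selects $u'$ in place of $u$ whenever a cycle opens with the given sequence.

The bound $|U_t|\le W_t$ also holds under $\pi$, so both systems are empty at the end of each cycle. The expected sums of $|U_t|$ over a cycle differ by $\Delta(u,u')$ times the probability of the sequence. The renewal-reward theorem completes the proof. ∎

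### 6.2 Four or More Queues With Independent Links

Fix $L\ge4$, and let $N$ be a large even integer. Implied constants depend only on $L$. Put
$$a=N^5,\qquad\delta=N^4,\qquad\gamma=N^3+2,\qquad m=\tfrac72a+2\delta+\tfrac34\gamma+\tfrac32,$$
$$K=20N^{300},\qquad p=1-\frac mK,\qquad\varepsilon=N^{-12},\qquad\eta=N^{-100}.$$
Note that $m$ is an integer. Each queue receives a *large batch* of size $\beta=11K/10$ with probability $\eta$. Failing that, it receives a *small batch* of size $\alpha=(K+a+\delta)/2$ with probability $\varepsilon$. Otherwise it receives nothing. We compare
$$u=(a+1,a+1,0,\gamma,0,\dots,0)\qquad\text{and}\qquad u'=(a+2,a,0,\gamma,0,\dots,0).$$

Let $V_t$ be the residual process of an auxiliary system. In it all links are ON, only small batches arrive (each with probability $\varepsilon$), and the MB residual is chosen uniformly at random. For $B\sim\mathrm{Bin}(K,m/K)$, define
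$$\psi(r)=E(B-r)^+,\qquad\varphi(v)=\sum_i\psi(|v|-v_i),\qquad\Delta_t=E_u\varphi(V_t)-E_{u'}\varphi(V_t).$$
The term $\psi(|v|-v_i)$ will be the expected number of servers forced to idle when a large batch arrives at queue $i$.

**Lemma 5.** *For large $N$ there are weights $w_t\in[\eta/2,\eta N]$ such that*
$$\Delta(u,u')=\sum_{t=0}^{N-1}w_t\Delta_t+O(\eta^2N^9).$$

**Lemma 6.** *There is $c_0>0$ such that $\Delta_3\ge c_0\varepsilon^6N^{-5/2}$ for large $N$. Moreover, $\Delta_t=O(\varepsilon^7N^5)$ uniformly over $t\ne3$.*

These lemmas are proved in Appendices C and D.

*Proof of Theorem 3.* We have $E|Z|=o(K)$ and $Ec(G)\ge K-Lm$, so Section 6.1 applies. By Lemmas 5 and 6, for large $N$,
$$\Delta(u,u')\ge\eta\Big(\tfrac{c_0}2N^{-74.5}-O(N^{-77})-O(N^{-91})\Big)>0.$$

It remains to give the input sequence for Lemma 4.

- In step 1, only queue 4 receives a batch, a small one. The only links join it to $\alpha-\gamma$ servers.
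- In step 2, only queues 1 and 2 receive batches, both small. They have $\alpha-a-2$ and $\alpha-a-1$ private servers respectively, and one shared server. There are no other links.

Each step uses at most $K$ servers. The unique MB residual after step 2 is $u$, and giving the shared server to queue 2 leaves $u'$. ∎

Theorem 4 is proved in Appendix E by a simpler construction of the same kind.

## 7. Final Remarks

The main theorem of [1] is the case of Theorem 1 with i.i.d. links and Bernoulli arrivals. Constant equal arrivals are Schur-concave, so Theorem 4 shows that "regular" cannot be replaced by "exchangeable" in Theorem 1. Theorems 3 and 4 together show that the two-queue result of [4] does not extend to all statistically symmetric systems for any $L\ge3$.

The counterexamples concern exact optimality. They use many servers and the improvement we exhibit is very small, so they are consistent with the simulations in [1]. For i.i.d. links and arbitrary i.i.d. arrivals, we do not settle mean-delay optimality when $L=3$, or for a prescribed small number of servers such as $K=1$.

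## 8. Conclusion

For nondegenerate i.i.d. links, Schur-concavity of the arrival law is exactly the condition under which all MB policies are stochastically optimal from all initial states. The condition remains sufficient for regular links. Without it, MB policies can fail to minimize even the mean delay of four or more identical queues with independent links and arrivals.

## Appendix

### A. Proof of Lemma 1

For every feasible residual $u$ and every set $S$,
$$H_k(u)\ge u(S)-k|S|\ge x(S)-|\Gamma_g(S)|-k|S|.\tag{6}$$

Now let $u$ minimize $\sum_i u_i^2$, and fix an allocation that produces it. Draw an arc $i\to i'$ when a server connected to $i$ is allocated to $i'$. Let $S$ be the set of queues reachable from $\{i:u_i>k\}$, including those queues.

Shifting servers along a simple path lowers the residual of its first queue by one and raises that of its last queue by one. Minimality therefore gives $u_i\ge k$ on $S$. It also shows that no server in $\Gamma_g(S)$ is idle, since an idle server could cancel the increase. Hence every server in $\Gamma_g(S)$ serves $S$, and (6) holds with equality.

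Thus $H_k(u)=h_k(x,g)$ for all $k$, and $u\prec u'$ for every feasible $u'$. By (2), the minimizers of $\kappa$ are exactly the feasible permutations of $u$. The lemma follows. ∎

### B. Proof of Lemma 3

Regular laws are exchangeable, which handles permutations. Equation (3) handles removals. It remains to show, for $x_1\ge x_2+2$ and a lower set $D$, that
$$P\big(\Phi(x-e_1+e_2,G)\in D\big)\ge P\big(\Phi(x,G)\in D\big).\tag{7}$$
We may assume that $G$ has the form (1). Intersecting $D$ with $\{u:|u|\le|x|\}$, we may also assume that $D$ is finite.

Condition on rows $3,\dots,L$ of $G$, on the set $C$ of servers connected to both queues 1 and 2, and on the set $M$ of servers connected to exactly one of them. Only the set $A\subseteq M$ of servers connected to queue 1 remains random. The column sums do not depend on $A$. So the probability of $A$ is proportional to $\omega(|A|)$, where
$$\omega(k)=w(|C|+k)\,w(|C|+|M|-k),\qquad0\le k\le|M|.$$
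This sequence is log-concave and symmetric. In particular, $M\setminus A$ has the same law as $A$.

Put $s=x_1+x_2$ and $x^n=(n,s-n,x_3,\dots,x_L)$ for $n\in\mathbb Z$. Let $g_A$ be the link matrix determined by $A$, and define
$$J(A)=\{n\in\mathbb Z:\ \Phi((x^n)^+,g_A)\in D\}.$$

**Step 1: $J(A)$ is an interval.** Taking positive parts does not change the maximum in (3), since queues of nonpositive length can be dropped from $S$. Suppose that $n'<n<n''$, with $n',n''\in J(A)$ and $n\notin J(A)$. By Lemma 1 there are $k,l\ge0$ with
$$h_k(x^n,g_A)>h_k(x^{n'},g_A),\qquad h_l(x^n,g_A)>h_l(x^{n''},g_A).$$

Let $F_k(S)$ be the expression maximized in (3) at $x^n$. By the first inequality, every maximizer $S_1$ of $F_k$ contains 1 but not 2. By the second, every maximizer $S_2$ of $F_l$ contains 2 but not 1. Assume that $k\le l$; the other case is symmetric. Submodularity of $|\Gamma_{g_A}(\cdot)|$ gives
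$$F_k(S_1\cup S_2)+F_l(S_1\cap S_2)\ge F_k(S_1)+F_l(S_2)+(l-k)|S_2\setminus S_1|.$$
So $S_1\cup S_2$ maximizes $F_k$. It contains both 1 and 2, a contradiction.

**Step 2: the endpoints of $J(A)$.** We have $n\in J(A)$ if and only if some allocation of servers to connected queues, made without regard to queue lengths, gives $(x^n-y)^+\in D$.

A *plan* $\theta$ allocates some servers to connected queues among $3,\dots,L$. It leaves unallocated a set $T_\theta\subseteq M$, and $c_\theta$ servers of $C$. Extra withdrawals do no harm, so we give all of these to queues 1 and 2. The first two entries of $x^n-y$ then have sum $\sigma_\theta=s-|T_\theta|-c_\theta$.

Since $D$ is a finite lower set, the values of the first entry that give $(x^n-y)^+\in D$ form either the empty set or an interval $[\sigma_\theta-\rho_\theta,\rho_\theta]$ with $2\rho_\theta\ge\sigma_\theta$. Discard the plans of the first kind. None of these quantities depends on $A$ or $n$. If no plan remains, both conditional probabilities in (7) are zero.

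Otherwise put $b_\theta=\rho_\theta+c_\theta$, so that
$$2b_\theta+|T_\theta|\ge s.\tag{8}$$
Queue 1 receives $|A\cap T_\theta|$ servers from $M$, and any number between $0$ and $c_\theta$ from $C$. Consequently
$$J(A)=\bigcup_\theta\big[\,s-b_\theta-|T_\theta\setminus A|,\ \ b_\theta+|T_\theta\cap A|\,\big].$$
Let $\tau(A)=\max_\theta\,(b_\theta+|T_\theta\cap A|)$. By Step 1, $J(A)$ is the nonempty interval $[s-\tau(M\setminus A),\tau(A)]$. Hence
$$P(n\in J(A))=1-P(\tau(A)<n)-P(\tau(A)<s-n).$$
Comparing $n=x_1-1$ with $n=x_1$ reduces (7) to
$$P(\tau(A)=x_2)\le P(\tau(A)=x_1-1).\tag{9}$$

**Step 3: proof of (9).** Order the plans. Fix a plan $\theta$, write $T=T_\theta$, and let $\Omega$ be the event that $\theta$ is the first plan attaining $\tau(A)$. Put $k=x_2-b_\theta$ and $k'=x_1-1-b_\theta$. Summing over $\theta$ will give (9) once we show that
$$P(\Omega,\ |A\cap T|=k)\le P(\Omega,\ |A\cap T|=k').\tag{10}$$
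We may assume that the left side is positive.

The law of $|A\cap T|$ is symmetric about $|T|/2$, and its mass at $i$ is proportional to
$$\binom{|T|}{i}\sum_l\binom{|M\setminus T|}{l}\,\omega(i+l).$$
Products and convolutions of log-concave sequences are log-concave [11], so this law is unimodal. By (8) we have $k<k'<|T|-k$. Therefore $P(|A\cap T|=k)\le P(|A\cap T|=k')$.

It remains to compare the conditional probabilities of $\Omega$. Given $|A\cap T|=k$, the set $A\cap T$ is uniform and independent of $A\setminus T$. The set $A\setminus T$ is uniform given its size $l$, which has weight $\binom{|M\setminus T|}{l}\omega(k+l)$. For $l<l'$, log-concavity gives
$$\omega(k+l)\,\omega(k'+l')\le\omega(k+l')\,\omega(k'+l).$$
So the size of $A\setminus T$ is stochastically smaller under $k'$ than under $k$. We can thus couple sets $A$ and $A'$ having the two conditional laws so that $A'\cap T\supseteq A\cap T$ and $A'\setminus T\subseteq A\setminus T$.

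Passing from $A$ to $A'$ raises the value of $\theta$ by $k'-k$, and raises the value of any other plan by at most $k'-k$. Hence $A\in\Omega$ implies $A'\in\Omega$. This proves (10). ∎

### C. Proof of Lemma 5

We call a quantity *negligible* if it is smaller than every power of $1/N$. Let $\operatorname{gap}(x)=x_{[1]}-x_{[2]}$.

**Observation.** *If all links are ON and $\operatorname{gap}(x)\le3K/4$, then every MB withdrawal has $y_i\le7K/8+1$ for all $i$, and it leaves a gap of at most 1.*

Indeed, a served queue ends at most one packet below any other queue. Comparing a served queue $i$ with the longest other queue $j$ gives $y_i-y_j\le3K/4+1$, while $y_i+y_j\le K$. This proves the bound. A final gap of 2 or more would require all $K$ servers to serve one queue, which the bound excludes.

**Step 1: truncation.** The increments $(|Z_t|-c(G_t))/K$ lie in $[-1,2L]$ and have mean at most $-1/2$. By Hoeffding's inequality, the probability that $W$, started at $|u|$, stays positive for $t$ steps is at most $e^{-c_1t}$, with $c_1>0$ independent of $N$. Also $W_t=O(Kt)$. So the terms $t>N$ in $\Delta(u,u')$ have a negligible sum.

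Let $S_0=|u|$ and $S_t=(S_{t-1}+|Z_t|-K)^+$, and put $R_t=|U_t|-S_t$. The process $S$ is the same from both starts, so it suffices to evaluate $E\sum_{t\le N}R_t$ from each.

Let $B_{i,t}\sim\mathrm{Bin}(K,m/K)$ count the servers not connected to queue $i$ in step $t$. By (5),
$$0\le R_t\le\sum_{j\le t}\max_iB_{i,j}.$$
Call the inputs of steps $1,\dots,N$ *good* if the following three conditions hold:

1. every $B_{i,t}$ is at most $2m$;
2. no server misses two queues in the same step;
3. at most one large batch arrives.

The first condition fails with negligible probability. When it holds, $\sum_{t\le N}R_t=O(N^7)$. The other two fail with probabilities $O(Nm^2/K)$ and $O(N^2\eta^2)$. Hence the inputs that are not good contribute $O(\eta^2N^9)$.

**Step 2: good inputs.** Any set of two or more queues now has all $K$ servers as neighbors. By Hall's theorem, a withdrawal $y\le x$ is feasible exactly when $|y|\le K$ and $y_i\le K-B_{i,t}$ for all $i$.

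If the gap before service is at most $3K/4$, the Observation shows that the MB residuals are those of the fully connected system. Call such a step *free*. Small batches increase the gap by at most $\alpha$, so all steps before the large batch are free. With common uniform tie-breaking, $U=V$ and $R=0$ during those steps.

Suppose that the large batch arrives at queue $i$ in step $t+1$, and let $x=U_t+Z_{t+1}$. Equation (3) with $k=0$ gives
$$R_{t+1}=I:=\big(B_{i,t+1}-(|x|-x_i)\big)^+.$$
After this step, either the gap is at most 1, or the longest queue has used all its connected servers. In the second case the gap is at most $\beta+2-K+4m\le K/5$. Since $K/5+\alpha\le3K/4$, all later steps are free. From then on, $|U|$ and $S$ follow the same recursion.

If $I=0$, then $R$ stays zero. If $I>0$, no other batch arrived in step $t+1$, and $|U_t|-U_{t,i}<2m$. Since $\operatorname{gap}(U_t)\le2$, this gives $|U_t|=O(m)$. Both $|U_{t+1}|$ and $S_{t+1}$ then equal $K/10+O(m)$.

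A later step with $j$ small batches adds $(j-2)K/2+O(a)$ to both totals, before truncation at zero. The totals therefore stay positive and differ by $I$ until the running sum of the numbers $j-2$ first becomes negative. At that step both become zero. So
$$\sum_{t'\le N}R_{t'}=I\,\Theta_t,$$
where $\Theta_t\in[1,N]$ is determined by the batches after step $t+1$.

**Step 3: expectations.** Let $E_{t,i}$ be the event that the only large batch in steps $1,\dots,N$ arrives at queue $i$ in step $t+1$, with no other batch in that step. On good inputs, $\sum_{t\le N}R_t$ equals
$$\sum_{t=0}^{N-1}\sum_i\mathbf 1_{E_{t,i}}\,\big(B_{i,t+1}-|V_t|+V_{t,i}\big)^+\,\Theta_t .$$
This expression is at most $N\max_{i,t} B_{i,t}$, so the remaining inputs contribute $O(\eta^2N^9)$ to its mean as well. By independence, its mean is $\sum_tw_tE\varphi(V_t)$, where
$$w_t=\eta(1-\eta)^{LN-1}(1-\varepsilon)^{L-1}E[\Theta_t\mid E_{t,1}].$$
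These weights lie in $[\eta/2,\eta N]$ and do not depend on the start. ∎

### D. Proof of Lemma 6

Let $u''$ be $u'$ with its first two entries exchanged. By symmetry,
$$\Delta_t=E_u\varphi(V_t)-\tfrac12E_{u'}\varphi(V_t)-\tfrac12E_{u''}\varphi(V_t).\tag{11}$$
We evaluate (11) conditionally on the *pattern*, which records the queues that receive a batch in each of steps $1,\dots,t$. We have $0\le\varphi\le Lm$. By Bernstein's inequality,
$$\psi(r)=(m-r)^++\text{negligible}\qquad\text{whenever }|r-m|\ge N^3/10.\tag{12}$$

**Step 1: reduction to short patterns.** The total is the same from all three starts, and a pattern contributes zero if the total ever vanishes. Otherwise, for each $j\le\min(t,4)$, the first $j$ steps contain at least $2j$ batches. Seven or more batches in the first four steps have probability $O(\varepsilon^7)$. Up to an error $O(\varepsilon^7N^5)$, we may therefore assume that $t\le3$ and that there are at most six batches.

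If there are more than $2t$ batches, then $|V_t|\ge K/2$. The gap is at most 1 by the Observation, so $\varphi(V_t)$ is negligible. We are left with exactly $2t$ batches. In that case
$$|V_t|=s_t:=2a+2+\gamma+t(a+\delta).$$
Put $\lambda_t=s_t-m=(t-\tfrac32)a+O(\delta)$. By (12), a queue of length $v_i$ with $|v_i-\lambda_t|\ge N^3/10$ contributes $(v_i-\lambda_t)^+$ to $\varphi$, up to a negligible term.

For $t\le1$ this gives $\varphi(V_t)=s_t-L\lambda_t$ from every start, up to a negligible term. It remains to treat $t=2$ and $t=3$. We note that
$$\lambda_3=\tfrac32a+\delta+\tfrac14\gamma+\tfrac12 .$$

**Step 2: bursts.** Cut the pattern after each step $j$ by which exactly $2j$ batches have arrived, and call the pieces *bursts*. Let $Q$ be the set of queues that receive a batch during a burst. A one-step burst has $|Q|=2$, and a longer burst has $|Q|\ge3$.

At the end of each nonfinal step of a burst the total is at least $K/2$. So the queues outside $Q$ are untouched until the last service of the burst, and just before that service every queue of $Q$ has length of order $K$.

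A burst of $j$ steps thus acts as follows. It adds $j(a+\delta)$ to the total of $Q$ and levels $Q$, together with any other queues that would lie above the common level. We call the leveled set the *block*. Its lengths differ by at most one, and the leftover packets are placed uniformly.

Call a queue *active* if it is queue 1 or 2, or if it has received a batch. The common level is always of order $a$, so inactive queues keep their initial lengths, which are $0$ or $\gamma$. A pattern contributes a negligible amount to (11) in each of the following situations.

- **(H1)** Some burst has a block consisting of all queues active at its end, from every start and for all tie-breaks. The subsequent law then does not depend on the start.
- **(H2)** All final lengths are always at most $\lambda_t-N^3/10$. Then $\varphi(V_t)$ is negligible.
- **(H3)** The blocks do not depend on the start or the tie-breaks, and each final length stays on a fixed side of $\lambda_t$, at distance at least $N^3/10$. Then $EV_t$ is an affine function of the start, and $\varphi$ is affine on the possible outcomes up to a negligible term. Since $u=(u'+u'')/2$, the terms of (11) cancel.

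**Step 3: the first two steps.** Let $k,l$ denote distinct queues other than 1 and 2, so that $u_k,u_l\in\{0,\gamma\}$. We list the cases up to exchanging queues 1 and 2.

Suppose that the first burst has $j\le2$ steps. If $Q\supseteq\{1,2\}$, then (H1) holds. If $Q$ contains more than $j$ queues other than 1 and 2, the level is at most $\frac{j+2}{j+3}a+O(\delta)$, and (H1) holds again. Two possibilities remain:

- $j=1$ and $Q=\{1,k\}$, with level $a+(\delta+u_k)/2+O(1)$;
- $j=2$ and $Q=\{1,k,l\}$.

In both cases the block is $Q$.

After the burst $\{1,k\}$, a one-step burst on two inactive queues gives (H1), at level $\frac45a+O(\delta)$. A burst on $\{2,l\}$ also gives (H1) when $k=4$, because its own level lies $\gamma/2+O(1)$ below that of $\{1,4\}$. The table lists all other ways in which a burst can end at step 2.

| Case | Bursts | Lengths of the active queues after step 2, up to $O(1)$ |
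|---|---|---|
| A1 | $\{1,k\}$, then $\{1,k\}$ | two at $\frac32a+\delta+\frac12u_k$, one at $a$ |
| A2 | $\{1,k\}$, then $\{1,2\}$ or $\{2,k\}$ | two at $\frac32a+\frac34\delta+\frac14u_k$, one at $a+\frac12(\delta+u_k)$ |
| B1 | $\{1,k\}$, then $\{1,l\}$ or $\{k,l\}$ | $a+(\frac34,\frac34,\frac12,0)\delta+O(\gamma)$ |
| B2 | one two-step burst on $\{1,k,l\}$ | $a+(\frac23,\frac23,\frac23,0)\delta+O(\gamma)$ |
| C | $\{1,k\}$, then $\{2,l\}$, with $4\notin\{k,l\}$ | four at $a+\frac12\delta$ |
| D | $\{1,k\}$, then $\{2,4\}$, with $k\neq4$ | queues $1,k$ at $a+\frac12\delta$; queues $2,4$ at $a+\frac12(\delta+\gamma)$ |

In every case other than C, the block of each burst is its set $Q$.

Let $t=2$. All active queues lie far above $\lambda_2=a/2+O(\delta)$, and all inactive queues lie far below it. The total of the active queues does not depend on the start. So the contribution to (11) is negligible.

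**Step 4: the third step.** Let $t=3$, so that the final total is $5a+O(\delta)$.

Suppose first that the last burst has more than one step. If $Q$ contains all active queues, then (H1) holds. Otherwise $|Q|\ge3$, and some queue outside $Q$ had length at least $a$ before the burst. The final level is then at most $\frac43a+O(\delta)$, so (H2) holds.

Suppose next that the last burst is one step on a pair $Q$, following a case in the table. If $Q$ contains an inactive queue, consider the active queues outside $Q$. In cases A1 and A2 they include two queues, of lengths at least $\frac32a$ and $a$. In the other cases they include three queues of length at least $a$. Either way the final level is at most $\frac43a+O(\delta)$, so (H2) holds.

If both queues of $Q$ are active, the block is $Q$ and its level is $(V_2(Q)+a+\delta)/2$. We go through the table.

- **A1 and A2.** The level is $2a+O(\delta)$ or $\frac74a+O(\delta)$. By the table, the remaining active queue is at distance at least $\gamma/4-O(1)$ from $\lambda_3$. So (H3) holds.
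- **B1 and B2.** No two of the listed coefficients of $\delta$ sum to 1. The level is therefore at distance of order $\delta$ from $\lambda_3$, and (H3) holds.
- **C.** The level is $\lambda_3-\gamma/4+O(1)$, so (H2) holds.
- **D with $Q=\{1,k\}$ or $Q=\{2,4\}$.** The level is $\lambda_3\mp\gamma/4+O(1)$, so (H3) holds.

**Step 5: the remaining patterns.** Only case D is left, with $Q$ consisting of one queue from $\{1,k\}$ and one from $\{2,4\}$. Put $\ell_1=a+\delta/2$ and $\ell_2=a+(\delta+\gamma)/2$. These are integers, and
$$\ell_1+\ell_2+1+a+\delta=2\lambda_3 .$$

From $u'$, the two pairs after step 2 are $(\ell_1+1,\ell_1+1)$ and $(\ell_2,\ell_2)$. From $u''$ they are $(\ell_1,\ell_1)$ and $(\ell_2+1,\ell_2+1)$. In both cases $Q$ ends at $(\lambda_3,\lambda_3)$.

From $u$, the pairs are $\{\ell_1,\ell_1+1\}$ and $\{\ell_2,\ell_2+1\}$, in independent uniform orders. So $Q$ ends at $\{\lambda_3,\lambda_3-1\}$, $\{\lambda_3,\lambda_3\}$ or $\{\lambda_3,\lambda_3+1\}$, with probabilities $\frac14,\frac12,\frac14$.

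The queues outside $Q$ contribute negligibly. Since $s_3-\lambda_3=m$, the conditional value of (11) is, up to a negligible term,
$$\tfrac14\big[\psi(m+1)-2\psi(m)+\psi(m-1)\big]=\tfrac14P(B=m).$$
The integer $m$ is the mean and the mode of $B$, and $\operatorname{Var}B\le m$. By Chebyshev's inequality, $P(B=m)$ is at least a constant times $N^{-5/2}$. The pattern $\{1,3\},\{2,4\},\{1,2\}$ is of this kind and has probability at least $\varepsilon^6/2$. Since $\varepsilon^7N^5=o(\varepsilon^6N^{-5/2})$, the lemma follows. ∎

### E. Proof of Theorem 4

Fix a large even $N$, and let $\varepsilon$ tend to zero afterwards. Put $A=N^4$, $K=5A$ and
$$r=N^3+\tfrac12N^2+\tfrac32N+1 .$$
Each of the three queues receives $A$ packets in every step. The link matrix has one of the types below, where $(i,j,k)$ is a uniformly random ordering of the queues. Servers that are not listed have no links.

| Type | Probability | Links |
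|---|---|---|
| Merge $\{i,j\}$ | $\varepsilon$ | $2A$ servers shared by $i,j$; $A-N$ private to $k$ |
| Clear $i$ | $\varepsilon$ | $2A$ private to $i$; $A$ private to each of $j,k$ |
| Test $\{i,j\}$ | $\varepsilon^4$ | $2A+r$ shared by $i,j$; $2A$ private to $k$ |
| Open | $\varepsilon^8$ | $A-N^3-2$, $A-N^3-1$, $A-N^2$ private to $i,j,k$; one shared by $i,j$ |
| Flush | the remainder | all links ON |

For small $\varepsilon$ we have $Ec(G)>3A$, so Section 6.1 applies. From the empty system, Open with ordering $(1,2,3)$ has the unique MB residual $u=(N^3+1,N^3+1,N^2)$. It also allows $u'=(N^3+2,N^3,N^2)$. By Lemma 4 it suffices to show that $\Delta(u,u')>0$. As in (11), we compare $u$ with the average of $u'$ and $u''=(N^3,N^3+2,N^2)$, and we break ties uniformly.

While the residual total is at most $A$, the types act on the residual as follows.

- Flush empties the system.
- Merge levels its pair and adds $N$ to the third queue.
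- Clear empties its queue and leaves the others unchanged.
- Test empties the third queue, replaces the pair's total $v$ by $(v-r)^+$, and levels the pair.

Give Merge, Clear, Test and Open the orders $1,1,4,8$. The event that the orders sum to at least 8 before the first Flush has probability $O(\varepsilon^8)$, and it is decided within eight steps. By (5), the terms from that moment on contribute $O(\varepsilon^8)$. A Flush before that moment removes all dependence on the start. So, up to $O(\varepsilon^8)$, $\Delta(u,u')$ is a sum over the Flush-free words of total order at most 7. Each word contributes its probability times the difference of the expected final totals.

Merge and Clear act affinely on the mean vector, so words without a Test contribute zero. Every other word has one Test and at most three further letters. The total of the tested pair just before the Test is
$$c_1N^3+c_2N^2+c_3N+O(1),$$
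where the $c_i$ are multiples of $\frac18$ in $[0,3]$ that are determined by the word. Unless $(c_1,c_2,c_3)=(1,\frac12,\frac32)$, this total stays on one side of $r$. The Test then also acts affinely on the mean, and the word contributes zero.

The $c_i$ are found by reading the word backwards from the Test. Begin with weight 1 on each tested queue and weight 0 on the third. A Merge averages the weights of its pair and adds the third weight to $c_3$. A Clear sets one weight to zero. At the end, $c_1$ is the combined weight of queues 1 and 2, and $c_2$ is the weight of queue 3.

Weights never exceed 1, so $c_3=\frac32$ requires at least two Merges. The condition $c_1+c_2=\frac32$ then requires that the only other letter be a Clear that removes weight $\frac12$. Hence the first letter read is a Merge. It must add 1 to $c_3$, which leaves the weights $(1,\frac12,\frac12)$ in some order. The other Merge must add $\frac12$. If it were read next, the final weights would be $(\frac34,\frac34,0)$ in some order, and $c_2\ne\frac12$. So the Clear is read next. In forward order, the word is
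$$\text{Merge }\{i,j\},\quad\text{Clear }j,\quad\text{Merge }\{j,k\},\quad\text{Test }\{i,j\}\text{ or }\{i,k\}.$$

If $\{i,j\}=\{1,2\}$, the first step removes all dependence on the start. Otherwise $k\in\{1,2\}$. Let queue $k$ start at $N^3+2-b$ and queue $3-k$ at $N^3+b$, where $b\in\{0,1,2\}$. The total of the tested pair is then
$$r-1+[b/2]+[1-b/2],$$
where the brackets denote independent unbiased roundings to a nearest integer.

For $u'$ and $u''$ we have $b\in\{0,2\}$. The pair's total is $r$, and the system ends empty. For $u$ we have $b=1$, and the system ends with one packet with probability $\frac14$.

Each of these words therefore contributes a positive constant times $\varepsilon^7$, and all other words of order at most 7 contribute zero. Hence $\Delta(u,u')>0$ for small $\varepsilon$. ∎

## References

[1] H. Al-Zubaidy, I. Lambadaris and Y. Viniotis, "Optimal multi-server allocation to parallel queues with independent random queue-server connectivity," arXiv:1103.1448, 2011.

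[2] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inform. Theory* 39 (1993), 466–478.

[3] A. Ganti, E. Modiano and J. N. Tsitsiklis, "Optimal transmission scheduling in symmetric communication models with intermittent connectivity," *IEEE Trans. Inform. Theory* 53 (2007), 998–1008.

[4] S. Kittipiyakul and T. Javidi, "Delay-optimal server allocation in multiqueue multiserver systems with time-varying connectivities," *IEEE Trans. Inform. Theory* 55 (2009), 2319–2333.

[5] H. Halabian, I. Lambadaris, Y. Viniotis and C.-H. Lung, "Optimal server assignment in multi-server queueing systems with random connectivities," arXiv:1112.1178.

[6] A. W. Marshall and I. Olkin, "Majorization in multivariate distributions," *Ann. Statist.* 2 (1974), 1189–1200.

[7] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

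[8] N. J. A. Harvey, R. E. Ladner, L. Lovász and T. Tamir, "Semi-matchings for bipartite graphs and load balancing," *J. Algorithms* 59 (2006), 53–78.

[9] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.* 36 (1965), 423–439.

[10] T. Kamae, U. Krengel and G. L. O'Brien, "Stochastic inequalities on partially ordered spaces," *Ann. Probab.* 5 (1977), 899–912.

[11] J. Keilson and H. Gerber, "Some results for discrete unimodality," *J. Amer. Statist. Assoc.* 66 (1971), 386–389.
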